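# How Partial Should Updates Be? An Exact Divergence Threshold for Layer-by-Layer Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPart trains and averages one layer at a time. It has been reported to beat full network updates even when all clients draw data from the same distribution. We ask how the width of a layer, relative to one client's dataset, determines the outcome. We answer exactly for least squares with i.i.d. isotropic Gaussian data, where a layer is a block of coefficients, width and sample size grow proportionally, and each layer is trained until its average settles. FedAvg always converges in this model, but FedPart need not. We compute FedPart's limiting contraction factor for any number of clients, layers and local steps (at least two of each), which gives a sharp divergence threshold. With fewer parameters than pooled samples, we also obtain the exact test error, and we show that the threshold of the limiting noisy learning curve is the same for every layer order. With exact local training, FedPart strictly beats FedAvg when the model is smaller than a local dataset. It diverges when a single layer is close to that size.

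## 1 Introduction

In federated averaging (FedAvg) [1], clients train the whole model and the server averages the results. Wang et al. [2] observed that this loses accuracy even on i.i.d. data, and attributed the loss to a mismatch between separately averaged layers. Their method, FedPart, trains one layer while the others stay frozen, and cycles through the network. In their experiments it improves a model on which FedAvg has stalled, and it works best in sequential order.

Their convergence theorem improves as the trainable part shrinks, but it needs bounded gradients and limited local work. It does not describe the point reached when clients train each layer thoroughly. This leaves a basic design question: **into how many pieces should a model be cut?** One might expect a gradual passage from FedAvg, with one piece, to centralized accuracy, with many.

This expectation fails even for Gaussian linear regression. Centralized training of one layer applies an orthogonal projection to the residual. Federated training applies an *oblique* projection, because each client weights the residual by its own sample geometry. A single oblique projection is stable, and that case is FedAvg. A cycle of them can amplify errors indefinitely. With exact local training, the obliqueness peaks when a layer has as many parameters as a client has samples.

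Our contributions, all in the model of Section 3.1, are as follows:

- We reduce the effect of local training on convergence to one explicit number $v$, which is positive from two local steps on.
- We find the limiting spectral radius of a FedPart cycle. The method converges if $v$ is below an explicit threshold and diverges exponentially above it, with probability tending to one.
- With fewer parameters than pooled samples, we compute the test error of FedPart and compare it with FedAvg and centralized training.
- We express the limiting learning curve of every layer schedule through a random walk on a tree. With fewer parameters than pooled samples, the order affects the speed but not the threshold.

## 2 Related Work

The closest work falls into three groups.

**Partial updates.** FedPart [2], FedBCGD [3], ParaBlock [4] and FedPLT [5] come with convergence upper bounds under step-size restrictions. We know of no exact rate, divergence threshold or limiting test error for FedPart. Our divergence result does not contradict [2], whose bounded-gradient assumption fails for least squares.

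**Full updates in linear models.** FedAvg on quadratics solves a reweighted problem [6]. Rosenblatt and Nadler [7] and Dobriban and Sheng [8] computed the high-dimensional cost of averaging local estimators. In our terms this is the one-layer case, which cannot diverge. The interaction between layers is the new part here.

**Projections and random matrices.** Angle conditions sufficient for products of oblique projections to converge appear in [9]. We use Lehner's expansion of a free resolvent [10] and a Haagerup inequality [11] to reduce spectra to $L^2$ computations; see [12] for that approach to circular elements. Our walk is related to the Hecke-algebra description of scan chains by Diaconis and Ram [13]. Convergence of eigenvalue distributions was recently proved for polynomials in Ginibre and GUE matrices [14, 15]. Our iteration matrix is a rational function of real rectangular matrices, so we bound its spectral radius from below directly, using [16].

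## 3 Method

### 3.1 Partial Network Updates

There are $N\ge2$ clients with $n$ samples each, and $M\ge2$ layers with $b$ parameters each. Put

$$d=Mb,\qquad \beta=\frac bn,\qquad p=\frac{b}{Nn},\qquad \alpha=\frac{d}{Nn}=Mp .$$

We let $n\to\infty$ with $N$, $M$ and a rational $\beta<N$ fixed. "W.h.p." means with probability tending to one, and limits of random quantities are in probability.

**Assumption 1 (data).** Features are standard Gaussian and labels follow a linear model with noise variance $\sigma^2$. After division by $\sqrt n$, the design $X\in\mathbb R^{Nn\times d}$ has independent $\mathcal N(0,1/n)$ entries, and $Y=Xw^*+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,\sigma^2I/n)$.

Write $X_j$ for the columns of layer $j$, and $X_{ij}$ for client $i$'s rows of $X_j$. Each client minimizes half its squared residual norm. The training error is $\|Y-Xw\|^2/N$, and the excess test error is $\|w-w^*\|^2$.

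**Assumption 2 (local training).** In each round, every client takes $E$ gradient steps of size $0<\gamma<(1+\sqrt\beta)^{-2}$ on the trainable layer, and the server averages. Either $2\le E<\infty$, or $E=\infty$ and $\beta\ne1$.

**Assumption 3 (phases).** A layer stays trainable until its average has converged. We call this a *phase*.

If $E=\infty$ and $b<n$, one round completes a phase. In that case our results hold for any number of rounds per layer.

Let $\psi(h)=1-(1-\gamma h)^E$, read as $\mathbf 1_{h>0}$ for $E=\infty$. For a fixed layer $j$, define

$$H_i=X_{ij}^\top X_{ij},\qquad C_i=\psi(H_i)H_i^{+}X_{ij}^\top,\qquad B=\sum_i\psi(H_i).$$

Let $r$ be the residual at the start of the phase. One round changes the layer's accumulated increment by

$$\Delta\leftarrow\Delta+\frac1N\sum_iC_i(r_i-X_{ij}\Delta).$$

When $0\prec B\preceq NI$, this converges to $Z_j^\top r$, where $Z_j^\top=B^{-1}[C_1,\dots,C_N]$. A phase therefore acts by

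$$r\mapsto a_jr,\qquad a_j=I-\Pi_j,\qquad \Pi_j=X_jZ_j^\top,\qquad Z_j^\top X_j=I .$$

FedAvg is a single phase with the whole model as its layer. It always converges, provided its step size is at most the inverse of the largest local curvature.

### 3.2 Measuring the Mismatch of One Layer

Let $h$ follow the Marchenko–Pastur law with ratio $\beta$ and mean one. Define $\chi=N\psi(h)/(\psi(h)+\omega)$, with $\omega>0$ chosen so that $\mathbb E\chi=1$. This $\omega$ exists and is unique because $N\min(1,1/\beta)>1$. Put

$$I_1=\mathbb E[\chi(N-\chi)],\qquad I_2=\mathbb E[h(N-\chi)^2],\qquad I_3=\mathbb E[\chi^2h^{-1}\mathbf 1_{h>0}].$$

**Lemma 1.** *Under Assumptions 1–3, every phase converges w.h.p. Moreover $\|\Pi_j\|_F^2/b\to1+v$ and $\|Z_j\|_F^2/n\to\nu$, where*

$$v=\frac{I_2I_3-I_1^2}{NI_1}>0,\qquad \nu=\frac{(N-1)\,p\,I_3}{I_1}.$$

*For $E=\infty$,*

$$v=\frac{\min(1,\beta)-p}{|1-\beta|},\qquad \nu=\frac{p(1+v)}{1-p}.\tag{1}$$

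An orthogonal projection has $v=0$, so $v$ measures how oblique the averaged update is. The proof is in Appendix B.

### 3.3 Convergence Analysis for Sequential Updating

A cycle through layers $1,\dots,M$ maps $w$ to $w+V(Y-Xw)$, where $V$ has blocks $V_j=Z_j^\top a_{j-1}\cdots a_1$. Its linear parts on residuals and on parameters are

$$T=a_M\cdots a_1=I-XV,\qquad G=I-VX .$$

These have the same eigenvalues apart from $1$. Let $\Gamma=G$ if $\alpha<1$ and $\Gamma=T$ otherwise, and let $\rho_n$ be the spectral radius of $\Gamma$.

For $\alpha>1$, let $q$ be the root in $(0,1)$ of $q=1-p+pq^M$. Define

$$v_c=\begin{cases}\dfrac{(1-p)(1-\alpha)}{\alpha-p},&\alpha\le1,\\[3mm] \dfrac{(1-p)(1-q^M)}{q+q^M},&\alpha>1.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\rho_n\to\rho=\Big(\frac{1-p+px^M}{x}\Big)^M,\quad\text{where }x>0\text{ solves}\quad\sum_{k=1}^{M-1}x^{2k}=\frac{(1-p)^2}{p(1-p+v)} .$$

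*The sign of $\rho-1$ equals that of $v-v_c$.*

- *If $v<v_c$, then w.h.p. FedPart converges linearly from every initialization.*
- *If $v>v_c$, then w.h.p. its training error grows exponentially from every initialization outside a proper affine subspace.*

The proof is in Appendix D. The divergence occurs at finite $n$, as the number of cycles tends to infinity.

**Corollary 1.** *Under Assumptions 1–3, the following hold w.h.p. for sequential FedPart.*

*(a) If $d=Nn$, it diverges for every admissible $E\ge2$ and $\gamma$.*

*(b) If $E=\infty$, $d\ge Nn$ and $\frac{N}{2N-1}\le\beta\le\frac{2N}{N+1}$, it diverges at every depth $M$.*

*(c) If $E=\infty$ and $N$ and $\alpha\ne1$ are fixed, it converges for every sufficiently large $M$.*

### 3.4 Analysis for Test Error

For $\alpha<1$, centralized least squares has limiting excess test error $R_0=\sigma^2\alpha/(1-\alpha)$.

**Theorem 2.** *Under Assumptions 1–3, let $\alpha<1$ and $v<v_c$. The limit $\hat w$ of sequential FedPart satisfies*

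$$\|\hat w-w^*\|^2\to\frac{\sigma^2M\nu(1-p)}{(1-\alpha)(1-v/v_c)} .$$

*For $E=\infty$ this equals*

$$R_0\,\frac{1+v}{1-v/v_c}.\tag{2}$$

**Corollary 2.** *Let $E=\infty$, $\alpha<1$ and $\sigma>0$.*

*(a) If $d<n$, FedPart converges w.h.p. and has strictly smaller limiting test error than FedAvg.*

*(b) If $b>n$ and $v<v_c$, it has strictly larger limiting test error than FedAvg.*

In (2), the numerator is the cost of averaging one layer, and the denominator is the feedback between layers. Both tend to one as $M\to\infty$ with $\alpha$ and $N$ fixed. The proofs are in Appendix E.

### 3.5 Selecting Trainable Layers

A *word* $u=u_1\cdots u_l$ is a string over $\{1,\dots,M\}$ with no two equal neighbours. For each $j$, the words split into pairs $\{u,uj\}$, where $u$ does not end in $j$.

Start a walker at the empty word. Whenever layer $j$ is trained, the walker resamples its position within its current pair, choosing $uj$ with probability $p$ and $u$ otherwise. Let $\pi_t$ be its law after $t$ phases. Put

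$$\lambda=\frac p{1-p},\qquad\theta=\frac{1-p+v}{p},\qquad S=(M-1)\lambda^2\theta .$$

For $\alpha<1$, direct substitution gives

$$1-S=\frac{1-\alpha}{1-p}\Big(1-\frac v{v_c}\Big).\tag{3}$$

**Theorem 3.** *Under Assumptions 1–3, take deterministic $w^0,w^*$ with $\|w_j^0-w_j^*\|\to\delta_j$, and any schedule of layers independent of the data.*

*(a) Given the schedule, the training error after $t$ phases converges as $n\to\infty$ to*

$$\mathcal L_t=\sigma^2\sum_u\pi_t(u)^2\theta^{|u|}+\sum_j\delta_j^2\sum_{u:\,u_1\ne j}\Big(\pi_t(u)-\frac{\pi_t(ju)}\lambda\Big)^2\theta^{|u|}.$$

*Both sums over $u$ include the empty word.*

*(b) Let $\alpha<1$ and $\sigma>0$, and let every layer be trained infinitely often. If $v\ge v_c$, then $\mathcal L_t\to\infty$. Otherwise*

$$\mathcal L_t\to\sigma^2(1-\alpha)^2\Big(1+\frac{M}{M-1}\cdot\frac S{1-S}\Big).$$

*(c) Let $\alpha<1$, $v<v_c$, $\sigma=0$ and all $\delta_j>0$. The sequential order has $\mathcal L_{Mk}^{1/(2k)}\to\rho$. Independent uniform layer choices have*

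$$\liminf_k(\mathbb E\mathcal L_{Mk})^{1/(2k)}\ge\Big[\big(1-p+pS^{-1/2}\big)\frac{M-1+S^{1/2}}M\Big]^M>\rho .$$

Thus, for $\alpha<1$, no reordering removes the instability. Below the threshold, sequential order is strictly faster than random order, in agreement with the ablation in [2]. The proofs are in Appendices C and E.

## 4 Numerical Illustrations

All numbers here evaluate the formulas above with $E=\infty$. They are not simulations.

**A small divergent case.** Take two clients, two layers and $b=3n/4$. Every local subproblem is strongly convex, and FedAvg converges. However, $v=3/2>v_c=5/12$, and $\rho=363/272\approx1.33$.

**Varying the number of layers.** The table uses $N=40$, as in [2], and reports test error relative to $R_0$. Rows with $M=1$ are FedAvg.

| $d/n$ | $M$ | $b/n$ | $v$ | $v_c$ | Relative error |
|---|---|---|---|---|---|
| 0.9 | 1 | 0.9 | 8.78 | – | 9.78 |
| 0.9 | 2 | 0.45 | 0.80 | 85.9 | 1.81 |
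| 0.9 | 10 | 0.09 | 0.10 | 48.2 | 1.10 |
| 20 | 1 | 20 | 0.03 | – | 1.03 |
| 20 | 10 | 2 | 0.95 | 1.06 | 19.5 |
| 20 | 16 | 1.25 | 3.88 | 1.03 | diverges |
| 20 | 32 | 0.625 | 1.63 | 1.02 | diverges |
| 20 | 100 | 0.2 | 0.24 | 1.01 | 1.64 |

For the larger model, both full updates and very small updates converge, while intermediate sizes diverge.

## 5 Conclusion and Limitation

In Gaussian least squares, partial updates can recover most of the accuracy lost by averaging, and they can also destroy convergence. The comparison between $v$ and $v_c$ decides whether they converge. With exact local training, layers should be much narrower than a client's dataset.

Our layers are independent blocks of a linear model, so the results do not cover nonlinear networks or correlated layers. We do not analyze Adam, unfinished phases, or the full rounds that [2] inserts between cycles. Finite-$n$ behaviour at $v=v_c$, and the best layer order for $\alpha>1$, remain open.

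## Appendix A. The Limit Model

Write $n=n_0m$ and $b=b_0m$, and cut $X$ into $m\times m$ blocks. The *limit model* replaces these by free circular elements of variance $1/n_0$, in a C\*-algebra with a faithful trace. Transposes become adjoints, and we keep the same letters.

The symbol $\tau$ denotes the normalized trace of a square matrix of any size. For a matrix of any shape, $\|A\|_2^2$ is the limit of $\|A\|_F^2/(Nn)$. Constants $c,C>0$ may depend on all fixed parameters.

Let $e_i$ project onto client $i$'s samples, and let $\mathcal B=\operatorname{span}(e_i)$. We use these standard facts about Wishart matrices [17]:

- For a fixed layer, $H_1,\dots,H_N$ are free and have the Marchenko–Pastur law.
- The elements $X_1X_1^*,\dots,X_MX_M^*$ and the algebra $\mathcal B$ are free.
- $X$ is left invertible if $\alpha<1$ and right invertible if $\alpha>1$.

We also use the Haagerup inequality of [11, Section 3].

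**(H)** *Fix finitely many centered \*-free elements of a C\*-algebra with a faithful trace. Every linear combination $P$ of alternating products of at most $l$ of them satisfies $\|P\|\le C(l+1)^{3/2}\tau(P^*P)^{1/2}$.*

In particular, a series of alternating products converges in norm if the $L^2$ norms of its parts of length $l$ decay geometrically.

**Lemma A (transfer).** *Let $R_z$ be a square matrix built from data blocks, their transposes and constant block matrices by sums, products and inverses. Let its coefficients be polynomial in $z$, which ranges over a compact subset of $\mathbb C^2$. Suppose every inverse exists in the limit model for every such $z$. Then w.h.p., simultaneously in $z$, every inverse exists at size $n$, the norm of $R_z$ is at most $C$, and its normalized trace is within $n^{-1/7}$ of the limit.*

*Proof.* By linearization [18], each subexpression equals $AL_z^{-1}A'$, with $A,A'$ constant and $L_z$ affine in the data. The pencils $L_z$ are invertible in the limit model. Conversely, by Schur complements, invertibility of all the pencils implies that all the inverses exist.

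Replace $L_z$ by its Hermitian dilation. It is a linear pencil in the Hermitian real and imaginary parts of the data blocks. These are independent Gaussian matrices whose expected squares, after scaling, are $(1\pm1/m)I$. By the matrix Dyson equation, the free model $L_{\rm free}$ of [16] therefore has the distribution of our limit pencil, with coefficients changed by $O(1/m)$. The parameters of [16] are $\tilde v=O(m^{-1/4})$ and $\sigma_*=O(m^{-1/2})$. By compactness, the limit pencils have a uniform spectral gap around zero.

Theorem 2.1 of [16] places the spectrum of $L_z$ within $C(\tilde v\log^{3/4}m+\sigma_*t)$ of that of $L_{\rm free}$, with probability at least $1-e^{-t^2}$. Taking $t=m^{1/4}$ preserves half the gap.

Theorem 2.8 of [16] bounds the distance between $\mathbb E(i\eta-L_z)^{-1}$ and its free counterpart by $\tilde v^4\eta^{-5}$. Take $\eta=m^{-1/6}$, so this is $O(\eta)$. Given the gap, removing $i\eta$ also costs $O(\eta)$.

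Normalized traces of blocks of this resolvent are $O(m^{-1}\eta^{-2})$-Lipschitz in the standard Gaussian entries. They therefore deviate from their means by more than $\eta$ with probability at most $2e^{-cm}$. A union bound over a net of mesh $1/m$ in $z$, together with $\|X\|\le C$ w.h.p., completes the proof. ∎

For $E=\infty$, the matrix $C_i$ is $H_i^{-1}X_{ij}^\top$ or $X_{ij}^\top(X_{ij}X_{ij}^\top)^{-1}$. For finite $E$ it is a polynomial. Lemma A thus applies to all matrices of Section 3 once $B$ is invertible in the limit.

## Appendix B. Proof of Lemma 1

Drop the layer index, so that $X_i$ now means $X_{ij}$.

**Inverting $B$.** The elements $\xi_i=(1-\chi(H_i))/(N-1)$ are free and centered. They satisfy

$$(1+\xi_i)^{-1}=c_0(\psi(H_i)+\omega),\qquad c_0=\frac{N-1}{N\omega}.$$

Put $\zeta=(N-1)\tau(\xi_i^2)=1-I_1/(N-1)$, which is less than one. Let $F$ be the sum of all alternating products of the $\xi_i$, including the empty product. Let $F_i$ be the sum of those not starting with $\xi_i$. These series converge by (H), and $\tau(F_i^*F_i)=1/(1-\zeta)$.

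We have $F=(1+\xi_i)F_i$ and $F=1+\sum_i\xi_iF_i$. Hence

$$1=\Big(1-N+\sum_i(1+\xi_i)^{-1}\Big)F=c_0BF .$$

Both $B$ and $F$ are self-adjoint, so $B^{-1}=c_0F$. Since $\|H_i\|\to(1+\sqrt\beta)^2$, Lemma A gives $0\prec B\preceq NI$ w.h.p. Thus the phase converges.

**Computing $\nu$.** Put $D_i=(\psi(H_i)+\omega)^{-1}C_i$. Then

$$B^{-1}C_i=F_i^*D_i,\qquad D_iX_i=\frac{\chi(H_i)}N,\qquad D_iD_i^*=\frac{(\chi^2/h)(H_i)}{N^2}.$$

Freeness gives $\nu=N\beta\cdot I_3N^{-2}/(1-\zeta)$, which is the stated value.

**Computing $v$.** Let $F_{ki}$ be the sum of the alternating products that neither start with $\xi_k$ nor end with $\xi_i$. Include the empty product only when $k\ne i$. Then $F_{ik}=F_{ki}^*$, and the client blocks of $\Pi$ are

$$\Pi_{ki}=\mathbf 1_{k=i}\,X_iD_i+\tilde\Pi_{ki},\qquad\tilde\Pi_{ki}=X_k(1+\xi_k)F_{ki}D_i .$$

Here $X_iD_i=\chi(X_iX_i^*)/N$ is self-adjoint. For functions $g$ of $H_k$ and $g'$ of $H_i$, centering and freeness give

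$$\tau(F_{ki}^*gF_{ki}g')=\tau(g)\tau(g')\tau(F_{ki}^*F_{ki}),\qquad\tau(g'F_{ii})=0 .$$

Consequently $\tilde\Pi_{ii}$ is orthogonal to $1$ and to $X_iD_i$, and

$$\tau(\tilde\Pi_{ki}\tilde\Pi_{ik})=\frac{\beta I_1^2\,\tau(F_{ki}^*F_{ki})}{N^2(N-1)^2},\qquad\tau(\tilde\Pi_{ki}\tilde\Pi_{ki}^*)=\kappa\,\tau(\tilde\Pi_{ki}\tilde\Pi_{ik}),\qquad\kappa=\frac{I_2I_3}{I_1^2}.$$

By Cauchy–Schwarz, $\kappa\ge1$. Equality would make $\chi/(N-\chi)=\psi/\omega$ proportional to $h$ on the support, which is false for $E\ge2$. So $\kappa>1$.

From $p=\tau(\Pi^2)=p\,\mathbb E\chi^2/N+\tau(\tilde\Pi^2)$ we get $\tau(\tilde\Pi^2)=pI_1/N$. Therefore

$$\tau(\Pi\Pi^*)=p+(\kappa-1)pI_1/N=p(1+v).$$

For $E=\infty$ and $\beta<1$, we have $\chi=1$ and $I_3=1/(1-\beta)$. For $E=\infty$ and $\beta>1$, we have $\chi=\beta\mathbf 1_{h>0}$ and $I_3=\beta/(\beta-1)$. Substitution gives (1). ∎

**A consequence for later use.** Put $f=1-\Pi/p$, and define $N\times N$ matrices by

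$$K_{ki}=\tau(f_{ki}f_{ki}^*),\qquad K'_{ki}=\tau(f_{ki}f_{ik}).$$

The computation above gives $K=\delta I+\kappa J$ and $K'=\delta I+J$. Here $\delta\ge0$, and $J$ is entrywise nonnegative with positive off-diagonal entries.

The diagonal of $K$ is also positive. If $\xi_i\ne0$, then $F_{ii}\neq0$, so $J_{ii}>0$. If $\xi_i=0$, then $\beta<1$ and $NX_iD_i$ is a nontrivial projection, so $\delta>0$.

The row sums of $K$ and $K'$ are $\tau(ff^*)=\theta$ and $\tau(f^2)=(1-p)/p<\theta$. Comparing closed walks gives $\operatorname{tr}K^l>\operatorname{tr}K'^l$ for every $l\ge2$. By Perron's theorem the difference is asymptotic to $\theta^l$. Hence

$$\operatorname{tr}K^l-\operatorname{tr}K'^l\ge c\,\theta^l\qquad(l\ge2).\tag{4}$$

## Appendix C. The Walk on Words

The C\*-algebras generated by $\mathcal B$ and $X_jX_j^*$, for $j=1,\dots,M$, are free with amalgamation over $\mathcal B$. Because $X_{ij}^*X_{ij}=X_j^*e_iX_j$, the $j$-th algebra contains $\Pi_j$ and $Z_jZ_j^*$.

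Clients are exchangeable, so every \*-polynomial in $(\Pi_j,X_jX_j^*,Z_jZ_j^*)$ has scalar conditional expectation onto $\mathcal B$. These triples are therefore also free in the usual sense.

Put $f_j=1-\Pi_j/p$, which is centered, and $f_u=f_{u_l}\cdots f_{u_1}$. By freeness, each of the following families is orthogonal, with $j$ fixed in the last two:

$$\begin{aligned}&\|f_u\|_2^2=\theta^{|u|}&&\text{(all }u),\\&\|f_uX_j\|_2^2=\beta\theta^{|u|}&&(u\text{ not starting with }j),\\&\|Z_j^*f_u\|_2^2=\nu\theta^{|u|}/N&&(u\text{ not ending in }j).\end{aligned}\tag{5}$$

From $Z_j^*X_j=1$ we obtain, whenever $uj$ or $ju$ is a word,

$$a_jf_u=a_jf_{uj}=(1-p)f_u+pf_{uj},\qquad Z_j^*f_{uj}=-\frac{Z_j^*f_u}\lambda,\qquad f_{ju}X_j=-\frac{f_uX_j}\lambda .\tag{6}$$

Together with (H), these show that any polynomial $P$ of degree at most $l\geq1$ in the $a_j$ satisfies

$$\|P\|\le Cl^{3/2}\|P\|_2,\qquad\|PX\|\le Cl^{3/2}\|PX\|_2 .\tag{7}$$

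**Proof of Theorem 3(a).** By (6), the product of the first $t$ phases is $A_t=\sum_u\pi_t(u)f_u$. The residual is

$$A_t\Big(\varepsilon+\sum_jX_j(w_j^*-w_j^0)\Big).$$

Multiplying $X_j$ on the right by an orthogonal matrix preserves its law and leaves $\Pi_j$ unchanged. We may therefore give the vectors $w_j^*-w_j^0$ independent uniform directions. Concentration of quadratic forms and Lemma A yield

$$\mathcal L_t=\sigma^2\|A_t\|_2^2+\sum_j\frac{\delta_j^2}\beta\|A_tX_j\|_2^2 .$$

Now apply (5) and (6). ∎

**Proof of Theorem 3(b).** For $\alpha<1$, the function $\pi_\infty(u)=(1-\alpha)\lambda^{|u|}$ is a probability distribution on words. A phase replaces the density $\pi_t/\pi_\infty$ by its $\pi_\infty$-weighted average on each pair $\{u,uj\}$. This is an orthogonal projection in $L^2(\pi_\infty)$, and it cannot increase the maximum. Hence $\pi_t(u)\le\lambda^{|u|}$.

By [19], a product of finitely many orthogonal projections, each used infinitely often, converges weakly to the projection onto their common range. Here that range consists of the constants. Thus $\pi_t\to\pi_\infty$ pointwise.

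Finally,

$$\sum_u\lambda^{2|u|}\theta^{|u|}=1+\frac M{M-1}\sum_{l\ge1}S^l .$$

For $S<1$, dominated convergence gives the stated limit, with the signal terms tending to zero. For $S\ge1$, Fatou's lemma gives divergence. Equation (3) converts these conditions to those in the theorem. ∎

**Lemma C.** *Let $\mathcal D(A)=\sum_ie_iAe_i$. If $P=\sum_{|u|\ge2}c_uf_u$ is a finite sum with real coefficients, then $\|\mathcal D(P-P^*)\|_2\ge c\|P\|_2$.*

*Proof.* The conditional expectations of $f_je_if_j^*$ and $f_je_if_j$ onto $\mathcal B$ are $\sum_kK_{ki}e_k$ and $\sum_kK'_{ki}e_k$. Write $\bar u$ for the reversal of $u$. Freeness over $\mathcal B$, applied from the middle outward, gives

$$\|\mathcal D(P-P^*)\|_2^2=\frac2N\sum_u\big(c_u^2\operatorname{tr}K^{|u|}-c_uc_{\bar u}\operatorname{tr}K'^{|u|}\big).$$

Use $2c_uc_{\bar u}\le c_u^2+c_{\bar u}^2$, followed by (4) and (5). ∎

## Appendix D. Proof of Theorem 1

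### D.1 The rate in the limit model

Put $z(y)=y/(1-p+py)^M$. This function increases up to $y_c=1/((M-1)\lambda)$ and decreases afterwards. By Lagrange inversion, its inverse $y=y(z)$ near zero is a power series with nonnegative coefficients. The series converges and inverts $z(\cdot)$ on $[0,z(y_c)]$.

Let $s=\lambda^2\theta>\lambda$ and $y_*=x^M$. The equation defining $x$ is $s\sum_{k=1}^{M-1}y_*^{2k/M}=1$. By the AM–GM inequality, $y_*\le1/((M-1)s)<y_c$. Also $\rho=1/z(y_*)$.

Let $\operatorname{run}(u)$ count the maximal increasing runs of $u$. We claim that, as formal power series in $z$,

$$\sum_{k\ge0}z^kT^k=\frac1{1-y}\sum_u\lambda^{|u|}y^{\operatorname{run}(u)}f_u .\tag{8}$$

To prove this, let $n_j(u)$ be $\operatorname{run}(u)$, reduced by one if $u$ is nonempty and its last letter is at most $j$. Put $\Theta_j=\sum_u\lambda^{|u|}y^{n_j(u)}f_u$. If $u$ does not end in $j$, then

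$$n_{j-1}(u)=n_j(u)=n_j(uj)=n_{j-1}(uj)-1 .$$

So (6) gives $a_j\Theta_{j-1}=(1-p+py)\Theta_j$. Hence $zT\Theta_0=y\Theta_M=\Theta_0-(1-y)$, which proves (8).

Multiply (8) by $X_j$ and use (6). The factor $1-y$ cancels, leaving

$$\sum_kz^kT^kX_j=\sum_{u=\emptyset\text{ or }u_1<j}\lambda^{|u|}y^{\operatorname{run}(u)}f_uX_j .\tag{9}$$

A nonempty word is determined by its first letter and its successive gaps modulo $M$, each in $\{1,\dots,M-1\}$. These gaps sum to $M\operatorname{run}(u)+O(M)$. For $y>0$, the sum of $s^{|u|}y^{2\operatorname{run}(u)}$ over words with a given first letter is therefore finite exactly when $s\sum_{k=1}^{M-1}y^{2k/M}<1$. This is the condition $y<y_*$.

All coefficients in (9), in the orthogonal family (5), are nonnegative. For $0<z<1/\rho$, it follows that $z^k\|T^kX\|_2$ is bounded. At $z=1/\rho$, the series with $j=2$ has infinite norm. Together with (7), this proves

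$$\limsup_k\|T^kX\|^{1/k}=\rho .$$

**The threshold.** Let $y_1$ be the smallest positive solution of $z(y)=1$. It lies in $(0,y_c]$. It equals $1$ if $\alpha\le1$, and $q^M$ otherwise. Since $y_*<y_c$, the sign of $\rho-1$ is that of

$$s\sum_{k=1}^{M-1}y_1^{2k/M}-1 .$$

For $\alpha\le1$ this expression is $S-1$, which has the sign of $v-v_c$. For $\alpha>1$, use $q-y_1=(1-p)(1-y_1)$ and $1-q=p(1-y_1)$. The expression becomes

$$\frac{1-p+v}{1-p}\cdot\frac{q+y_1}{1+q}-1,$$

which again has the sign of $v-v_c$.

**The spectral radius.** In the limit model, $\Gamma$ has spectral radius $\rho$, and

$$\|T^kX\|\ge c\rho^k\quad\text{for all }k.\tag{10}$$

For $\alpha<1$, this follows from $T^kX=XG^k$ and left invertibility of $X$. For $\alpha>1$, it follows from right invertibility. For $\alpha=1$, we have $\rho>1$. The identity $T^k-T^{k+1}=T^kXV$ then gives the spectral radius, and spectral mapping gives $\|T^kXV\|\ge(\rho-1)\rho^k$.

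### D.2 The rate at finite size

Apply Lemma A to $(1-z\Gamma)^{-1}$ on $|z|\le1/(\rho+\epsilon)$. This gives $\rho_n\le\rho+\epsilon$ w.h.p.

The lower bound needs more work, because $\Gamma$ is not normal. We show that a smaller spectral radius would make its characteristic polynomial too insensitive to rotations of the data.

Put $Q_j=a_{j-1}\cdots a_1a_M\cdots a_{j+1}$ and $T_j=a_jQ_j$, with $T_0=T_M=T$. Then $T_{j-1}=Q_ja_j$. Define

$$P_{jk}=T_j^k-T_{j-1}^k,\qquad W_{jk}=\mathcal D(P_{jk}-P_{jk}^\top),\qquad g_k^{(n)}=\frac1{Nn}\sum_j\|W_{jk}\|_F^2 .$$

Let $g_k$ be the corresponding quantity in the limit model.

**Step 1: $g_k\ge ck^{-3}\rho^{2k}$ for $k\ge1$.** Since $T_{j-1}X_j=0$, we have $T^kX_j=-\sum_{l<j}P_{lk}X_j$. By (10) and (7),

$$\max_l\|P_{lk}\|_2\ge ck^{-3/2}\rho^k .$$

Formula (8) applies to each $T_j$ after relabelling the layers. Words of length at most one have the same number of runs under every labelling, so they cancel in $P_{lk}$. Lemma C now gives the claim.

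**Step 2: a logarithmic derivative.** Let $\Phi_j(z)=\sum_kz^kW_{jk}$, continued as a rational function. It equals $\mathcal D(R-R^\top)$, where

$$R=(1-zT_j)^{-1}-(1-zT_{j-1})^{-1}.$$

Choose two rows $\ell,\ell'$ belonging to one client. Rotate these rows of $X_j$ through an angle $\varphi$, using the orthogonal matrix $O_\varphi$. This preserves the law of the data and replaces $a_j$ by $O_\varphi a_jO_\varphi^\top$. Put

$$D(z,\varphi)=\det(1-zO_\varphi a_jO_\varphi^\top Q_j).$$

Differentiation, with the appropriate orientation of the rotation, gives

$$\partial_\varphi\log D(z,0)=\Phi_j(z)_{\ell\ell'} .\tag{11}$$

The function $D$ equals $\det(1-z\Gamma)$ for the rotated data, times a fixed power of $1-z$. Hence $\Phi_j$ is analytic on $|z|<1/\rho_n$.

**Step 3: comparison with the limit.** Fix $0<z_1<1/\rho$ with $z_1\ne1$. In the limit model, the spectrum of each $T_j$ lies in the closed disc of radius $\rho$ together with the point $1$. So Lemma A applies to $\sum_j\Phi_j(z)^\top\Phi_j(z')$ on $|z|=|z'|=z_1$.

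W.h.p. $\rho_n<1/z_1$, and then $g_k^{(n)}$ is a double Cauchy integral of the normalized trace of this expression. Letting $n\to\infty$ at fixed $k$ shows that the same integral in the limit model equals $g_k$. Therefore, w.h.p.,

$$|g_k^{(n)}-g_k|\le n^{-1/7}z_1^{-2k}\quad\text{for all }k.\tag{12}$$

**Step 4: a bound when $\rho_n$ is small.** Fix $z_2>z_3>1/\rho$. We can write $D=\det(O_\varphi^\top-za_jO_\varphi^\top Q_j)$. In this matrix, the coefficients of $e^{i\varphi}$ and $e^{-i\varphi}$ each have rank at most two. Thus $D$ is a trigonometric polynomial of degree at most two in $\varphi$. It is not identically zero, except for finitely many $z$.

Factoring it gives

$$|\partial_\varphi\log D|\le2+\sum_r|e^{i\varphi}-\zeta_r|^{-1},$$

with at most four roots $\zeta_r$. Hence $\int_0^{2\pi}|\partial_\varphi\log D|^{1/2}d\varphi\le C$, whatever the roots are. Rotation invariance, (11) and Fubini's theorem yield

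$$\mathbb E\oint_{|z|=z_2}|\Phi_j(z)_{\ell\ell'}|^{1/2}\,|dz|\le C .$$

There are $O(n^2)$ entries, so w.h.p. all these integrals are at most $n^3$.

Suppose also that $\rho_n<1/z_2$. Then $|\Phi_j(z)_{\ell\ell'}|^{1/2}$ is subharmonic on a neighbourhood of $|z|\le z_2$. The Poisson bound gives $|\Phi_j(z)_{\ell\ell'}|\le Cn^6$ on $|z|=z_3$. Cauchy's estimate then gives

$$g_k^{(n)}\le Cn^{13}z_3^{-2k}\quad\text{for all }k.\tag{13}$$

**Step 5: contradiction.** Step 1, (12) and (13) imply

$$ck^{-3}\le n^{-1/7}(\rho z_1)^{-2k}+Cn^{13}(\rho z_3)^{-2k}.$$

Take $k=\lceil7\log n/\log(\rho z_3)\rceil$, so the last term is $O(1/n)$. Choose the fixed number $z_1$ close enough to $1/\rho$ that $(\rho z_1)^{-2k}=O(n^{1/8})$. The right side then decays polynomially in $n$, while the left side is of order $(\log n)^{-3}$. This is impossible for large $n$.

Hence $\Pr(\rho_n<1/z_2)\to0$ for every $z_2>1/\rho$, and so $\rho_n\to\rho$.

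**The iterates.** If $\rho_n<1$, either the parameter recursion is stable, or the residuals and hence the parameter increments decay geometrically. In both cases FedPart converges linearly.

If $\rho_n>1$, take a left eigenvector $\mathbf e$ of $T$ whose eigenvalue has modulus $\rho_n$. We have $\mathbf e^\top X\ne0$, since otherwise its eigenvalue would be one. The residual after $k$ cycles satisfies

$$|\mathbf e^\top r_k|=\rho_n^k\,|\mathbf e^\top(Y-Xw^0)| .$$

The last factor vanishes only when $w^0$ lies in a proper affine subspace. ∎

### D.3 Proof of Corollary 1

For (a), $v>0=v_c$.

For (b), formula (1) shows that the stated interval is the condition $v\ge1$. Meanwhile $v_c<1$ for $\alpha\ge1$, because $q>1-p$ when $\alpha>1$.

For (c), formula (1) gives $v\to0$ as $M\to\infty$. If $\alpha<1$, then $v_c\to(1-\alpha)/\alpha$. If $\alpha>1$, then $q^M$ is at most the root in $(0,1)$ of $y=e^{-\alpha(1-y)}$. In both cases $v_c$ stays bounded away from zero. ∎

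## Appendix E. Test Error and Random Order

**Proof of Theorem 2.** Let $Z=[Z_1,\dots,Z_M]$, and let $L$ be the strictly block lower triangular part of $Z^\top X$. Then $V=(I+L)^{-1}Z^\top$. Since $\rho<1$, the matrices $VX$ and $Z^\top X$ are invertible, both in the limit model and w.h.p. Thus

$$\hat w-w^*=(Z^\top X)^{-1}Z^\top\varepsilon .$$

In the limit model, define $U$ by its blocks

$$U_j=Z_j^*\sum_{u\text{ not ending in }j}\lambda^{|u|}f_u .$$

The series converges by (H), because $S<1$. Using $\Pi_jf_u=p(f_u-f_{uj})$ and collecting coefficients gives

$$1-XU=(1-\alpha)\sum_u\lambda^{|u|}f_u .$$

By (6), every $Z_j^*$ annihilates the right side. Therefore $U=(Z^*X)^{-1}Z^*$.

There are $(M-1)^l$ words of length $l$ not ending in $j$. Lemma A, concentration of Gaussian quadratic forms and (5) give

$$\|\hat w-w^*\|^2\to\sigma^2N\|U\|_2^2=\frac{\sigma^2M\nu}{1-S}.$$

Substitute (3), and then (1) for $E=\infty$. ∎

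**Proof of Corollary 2.** Apply Lemma 1 with the whole model as one layer. FedAvg has limiting error $R_0(1+v_1)$, where $v_1$ is given by (1) with $(M\beta,\alpha)$ in place of $(\beta,p)$.

If $d<n$, this error is $\sigma^2\alpha/(1-M\beta)$. Since $\lambda=\beta/(N-\beta)<\beta$,

$$(1-\beta)(1-S)=1-\beta-(M-1)\lambda+(M-1)(1-\beta)\lambda^2>1-M\beta>0 .$$

So FedPart converges, and its error $\sigma^2\alpha/[(1-\beta)(1-S)]$ is smaller.

If $b>n$, the function $(1-\beta/N)/(\beta-1)$ is decreasing, so $v>v_1$. Formula (2) then exceeds $R_0(1+v_1)$. ∎

**Proof of Theorem 3(c).** Here $\mathcal L_t$ is within constant factors of $\|A_tX\|_2^2$. The sequential statement follows from Appendix D.1, (7) and (10).

For random order, put $\bar a=M^{-1}\sum_ja_j=1-XZ^*/M$. Jensen's inequality gives $\mathbb E\mathcal L_t\ge c\|\bar a^tX\|_2^2$.

For $0<\eta<\eta_*:=S^{-1/2}$, let $\Xi_\eta=\sum_u(\lambda\eta)^{|u|}f_u$. By (6), the element $(\bar a-\mu(\eta))\Xi_\eta$ is a scalar, where

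$$\mu(\eta)=(1-p+p\eta)\,\frac{M-1+1/\eta}M .$$

As $\eta\uparrow\eta_*$, that scalar stays bounded while $\|\Xi_\eta\|_2\to\infty$. Hence $\mu_*=\mu(\eta_*)$ lies in the spectrum of $\bar a$.

The equation $\mu(\eta)=1$ has roots $1$ and $y_c$. Since $1/y_c<S<1$, we have $1<\eta_*<y_c$, so $\mu_*\ne1$. Spectral mapping and (7) give

$$\|\bar a^tX\|_2\ge ct^{-3/2}\|\bar a^t(1-\bar a)\|\ge c't^{-3/2}\mu_*^t .$$

This proves the lower bound $\mu_*^M$.

Finally, $S<1$ implies $y_*>1$. Thus $1=s\sum_{k=1}^{M-1}y_*^{2k/M}<Sy_*^2$, so $y_*>\eta_*$. By monotonicity of $z(\cdot)$ and the AM–GM inequality,

$$\rho<\frac1{z(\eta_*)}=\big[(1-p+p\eta_*)\,\eta_*^{-1/M}\big]^M\le\mu_*^M .\qquad∎$$
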